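# A Lower Bound on Step Sizes That Separates Pseudo-Monotone from Monotone Mappings in a Mann-Type Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Mann-type algorithm of Liu, Qin and Yao, as printed, averages the current point with the result of two successive projected gradient steps. The averaging weights tend to $\beta\in(0,1)$ and the step sizes vary in $[a,b]\subset(0,1/L)$. We determine, up to an absolute factor, when its iterates stay bounded on all solvable variational inequalities in Hilbert spaces with a pseudo-monotone, $L$-Lipschitz and sequentially weakly continuous mapping. They do if $(1-2\beta)a\ge 50Lb^2$. If $(1-2\beta)a\le 10^{-7}Lb^2$, they tend to infinity for some problem and some admissible parameter sequences; our example is infinite-dimensional when $\beta<1/2$. Thus no upper bound on the step sizes is sufficient by itself. For monotone mappings, in contrast, $\beta(1-2\beta)\ge10^5L^2b^2$ suffices for every $a\in(0,b]$. In both stable regimes the algorithm converges strongly when $0$ is a solution, and its version without anchor and inertia converges weakly from every feasible starting point.

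**Keywords:** variational inequality; pseudomonotonicity; Mann-type method; Lookahead; variable step size; counterexample

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

**Problem 1.** Given $A:H\to H$, find a point of
$$VI(C,A):=\{x^*\in C:\langle Ax^*,x-x^*\rangle\ge0\ \ \forall x\in C\}.$$

The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$. It is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ always implies $\langle Ay,y-x\rangle\ge0$. It is *sequentially weakly continuous* if $x_k\rightharpoonup x$ implies $Ax_k\rightharpoonup Ax$. A pseudo-monotone mapping satisfies
$$\langle Ax,x-x^*\rangle\ge0\qquad(x\in C,\ x^*\in VI(C,A)).\tag{1}$$
We write $\Pi_\lambda x=P_C(x-\lambda Ax)$ and $t_+=\max\{t,0\}$. We often use that $x-P_Cx$ belongs to the normal cone $N_C(P_Cx)$, and that $N_C$ is monotone.

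Korpelevich's extragradient method [2] was designed for monotone $L$-Lipschitz mappings. Vuong [3] proved that it converges weakly for pseudo-monotone, sequentially weakly continuous ones as well, with arbitrary step sizes in any $[a,b]\subset(0,1/L)$. In pursuit of strong convergence, Liu, Qin and Yao [1, Algorithm 1] proposed
$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=\Pi_{\lambda_k}w_k,\qquad z_k=\Pi_{\lambda_k}y_k,\\ x_{k+1}=(1-\beta_k-\gamma_k)x_k+\beta_kz_k.\end{cases}\tag{2}$$
We omit their stopping test $w_k=y_k$, which is never met in our divergent examples. Their Theorem 1 asserts that $x_k\to P_{VI(C,A)}0$ whenever
$$\begin{gathered}0<a\le\lambda_k\le b<1/L,\qquad \gamma_k\in(0,1),\quad\gamma_k\to0,\quad\textstyle\sum_k\gamma_k=\infty,\\ \beta_k\in(0,1-\gamma_k),\quad\beta_k\to\beta\in(0,1),\qquad \|w_k-x_k\|=o(\gamma_k).\end{gathered}\tag{3}$$

Their proof applies the extragradient estimate to $z_k$. That estimate concerns $P_C(w_k-\lambda_kAy_k)$, whereas $z_k=P_C(y_k-\lambda_kAy_k)$. We study (2) as printed; our examples do not affect its extragradient variant. Without the anchor $\gamma_k$ and the inertia $\alpha_k$, and with a constant weight, the method reads
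$$x_1\in C,\qquad x_{k+1}=T_{\lambda_k,\beta}x_k,\qquad T_{\lambda,\beta}:=(1-\beta)I+\beta\,\Pi_\lambda\circ\Pi_\lambda .\tag{4}$$
This is the projected, two-step form of the Lookahead method [4].

Chavdarova et al. [5] showed that (4), with a constant step $\lambda$, contracts for a plane rotation when $\beta<2/(4+\lambda^2L^2)$. The same computation rules out $\beta\ge1/2$. Pethick, Xie and Cevher [6] proved convergence for suitable $\beta<1/2$ on unconstrained cohypomonotone problems. For constrained problems they use cocoercivity or inner steps of extragradient type. Sanyal et al. [7] study longer inner loops for unconstrained monotone games with a fixed step size. These results suggest that (2) should at least be stable once $\beta<1/2$ and $b$ is small.

We show that this expectation is right for monotone mappings and wrong for pseudo-monotone ones. For the latter class the step sizes must also be bounded from **below**, by a quantity of exact order
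$$\frac{Lb^2}{1-2\beta}.$$
In particular, for each $\beta<1/2$ and each sufficiently small $b$, there is a sequence of step sizes, at most $b$ and bounded away from zero, with two properties. It makes (4) converge weakly on every solvable monotone $L$-Lipschitz problem. It also makes (4) diverge on a pseudo-monotone problem that the extragradient method solves, in the weak sense, with the same steps.

The positive results use Fukushima's regularized gap function [8]. In the monotone case we let its parameter depend on the point. The divergent orbit passes through successive coordinates of $\ell^2$, a device familiar from Hundal's example [9]. It is steered by nested convex sets, in the spirit of Bolte and Pauwels [10].

For $\nu>0$ put
$$r_\nu(x)=x-\Pi_\nu x,\qquad G_\nu(x)=\max_{q\in C}\Big\{\nu\langle Ax,x-q\rangle-\tfrac12\|x-q\|^2\Big\},\qquad F_\nu=G_\nu/\nu^2 .$$
We need two standard lemmas.

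**Lemma 1** ([11])**.** *Let $h_k\ge0$ and $h_{k+1}\le(1-\delta_k)h_k+\delta_kc_k$, where $\delta_k\in(0,1)$, $\delta_k\to0$, $\sum\delta_k=\infty$ and $\limsup c_k\le0$. Then $h_k\to0$.*

**Lemma 2.** *Let $x,x'\in C$, $0<\lambda\le\nu$ and $r=r_\nu(x)$. Then*

(i) $G_\nu(x)=\frac12\|r\|^2+\langle\nu Ax-r,r\rangle\ge\frac12\|r\|^2$;

(ii) $G_\lambda(x)\le G_\nu(x)$ *and* $F_\nu(x)\le F_\lambda(x)$;

(iii) $G_\nu(x')-G_\nu(x)\le\langle\nu Ax-r,x'-x\rangle+\nu\langle r,Ax'-Ax\rangle+\frac{\nu^2}2\|Ax'-Ax\|^2$.

**Proof.** Completing the square gives $G_\nu(x)=\frac12\|\nu Ax\|^2-\frac12\operatorname{dist}^2(x-\nu Ax,C)$, with maximizer $q=\Pi_\nu x$. This yields (i). It also yields (iii), because $\frac12\operatorname{dist}^2(\cdot,C)$ is convex with gradient $I-P_C$. For (ii), test $G_\nu(x)$ with $q=\Pi_\lambda x$, noting that $\langle Ax,r_\lambda(x)\rangle\ge0$, and test $G_\lambda(x)$ with $q=x-(\lambda/\nu)r$. □

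Section 2 proves stability. Section 3 constructs the example, and Section 4 concludes.

## 2. Algorithm and Convergence

In this section we assume the following.

- The mapping $A:H\to H$ is pseudo-monotone, $L$-Lipschitz and sequentially weakly continuous.
- The set $VI(C,A)$ is nonempty, and $x^*$ denotes any of its points.

Consider one step $x^+=T_{\lambda,\beta}x$ from $x\in C$. Put $y=\Pi_\lambda x$, $z=\Pi_\lambda y$ and
$$u=x-y,\qquad v=y-z,\qquad S=u+v,\qquad\Delta=u-v,$$
$$n_1=u-\lambda Ax\in N_C(y),\qquad n_2=v-\lambda Ay\in N_C(z).$$
Then $x^+=x-\beta S$. The following quantities are nonnegative term by term:
$$D=-\langle n_1,u\rangle-\langle n_2,v\rangle,\qquad Q=D+\tfrac14\|\Delta\|^2,$$
$$W=\lambda\langle Ax,x-x^*\rangle+\lambda\langle Ay,y-x^*\rangle+\langle n_1,y-x^*\rangle+\langle n_2,z-x^*\rangle .$$

**Proposition 1.** *We have*
$$\tfrac12\|x^+-x^*\|^2-\tfrac12\|x-x^*\|^2=\beta\Big(Q-W-\frac{1-2\beta}4\|S\|^2\Big).\tag{5}$$

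**Proof.** The left side equals $-\beta\langle S,x-x^*\rangle+\frac12\beta^2\|S\|^2$. Moreover,
$$\langle S,x-x^*\rangle=\langle u,x-x^*\rangle+\langle v,y-x^*\rangle+\langle u,v\rangle=W-D+\tfrac14(\|S\|^2-\|\Delta\|^2).\qquad\square$$

The only harmful term in (5) is $Q$. The next estimate compensates for it.

**Proposition 2.** *Let $\lambda L\le1/10$ and $\nu\ge4\lambda$. Put $\rho=L$; if $A$ is monotone, one may take $\rho=0$. Then*
$$\tfrac19\|S\|^2\le G_\lambda(x)\le Q+\tfrac34\|S\|^2,\tag{6}$$
$$F_\nu(x^+)-F_\nu(x)\le\frac\beta{\lambda\nu}\Big\{-\frac Q2-\frac{\lambda^2}4\big(F_\lambda(x)-F_\nu(x)\big)+\frac{\rho\nu+5L^2\nu^2}2\|S\|^2\Big\}.\tag{7}$$

**Proof.** Let $f=\lambda(Ay-Ax)$ and $\chi=n_1-n_2=\Delta+f$. Monotonicity of $N_C$ gives $\langle\chi,v\rangle\ge0$, that is, $\|v\|^2\le\langle u+f,v\rangle$. Hence $\|v\|\le1.1\|u\|$ and
$$\|S\|^2\ge\|u\|^2+3\|v\|^2-2\|f\|\|v\|\ge0.99\|u\|^2 .$$
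By Lemma 2(i), $\frac12\|u\|^2\le G_\lambda(x)\le\frac12\|u\|^2+D$, and (6) follows. We also obtain $\|f\|\le\frac13\nu L\|S\|$ and
$$\langle\chi,u\rangle\ge\|\Delta\|^2+\langle f,\Delta\rangle .\tag{8}$$

Put $m=\nu/\lambda$, $\hat u=r_\nu(x)/m$, $n_3=\hat u-\lambda Ax\in N_C(\Pi_\nu x)$ and $\delta=n_3-n_2$. Then
$$\hat u=\tfrac12S-\tfrac12\Delta-f+\delta .\tag{9}$$
Since $\Pi_\nu x-z=S-m\hat u$, we have $\langle\delta,S/m-\hat u\rangle\ge0$. Therefore
$$\Big(\frac12-\frac1m\Big)\langle\delta,S\rangle\le\tfrac12\langle\delta,\Delta+2f\rangle-\|\delta\|^2\le\tfrac18\|\Delta+2f\|^2-\tfrac12\|\delta\|^2 .$$
The factor on the left lies in $[\frac14,\frac12]$, so
$$\langle\delta,S\rangle\le\tfrac12\|\Delta+2f\|^2-\|\delta\|^2.\tag{10}$$

Next, $\langle n_3,S\rangle=\langle\delta,S\rangle-\langle\chi,u\rangle-D$. Since $u-\hat u=\chi-\delta$, we also have $\|u\|^2-\|\hat u\|^2\le2\langle\chi,u\rangle-\langle\delta,S+\Delta\rangle$. Using (8) and (10), we get
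$$\begin{aligned}\langle n_3,S\rangle+D+\tfrac18(\|u\|^2-\|\hat u\|^2)&\le\tfrac78\langle\delta,S\rangle-\tfrac34\langle\chi,u\rangle-\tfrac18\langle\delta,\Delta\rangle\\&\le-\tfrac34\|\delta\|^2-\tfrac14\|\Delta\|^2+\langle f,\Delta\rangle+\tfrac74\|f\|^2 .\end{aligned}\tag{11}$$

Let $\zeta=\nu(Ax^+-Ax)/\beta$. Then $\|\zeta\|\le\nu L\|S\|$ and $\langle\zeta,S\rangle\le\rho\nu\|S\|^2$. Lemma 2(iii) gives
$$\frac{G_\nu(x^+)-G_\nu(x)}{\beta m}\le\langle n_3,S\rangle+\langle\hat u,\zeta\rangle+\tfrac18\|\zeta\|^2 .$$
Insert (9) and (11), and use
$$\langle\delta,\zeta\rangle\le\tfrac34\|\delta\|^2+\tfrac13\|\zeta\|^2,\qquad\langle f-\tfrac12\zeta,\Delta\rangle\le\tfrac18\|\Delta\|^2+2\|f-\tfrac12\zeta\|^2 .$$
The resulting upper bound is
$$-D-\tfrac18\|\Delta\|^2-\tfrac18(\|u\|^2-\|\hat u\|^2)+\tfrac12\rho\nu\|S\|^2+Z,$$
where
$$Z=\tfrac{11}{24}\|\zeta\|^2+2\|f-\tfrac12\zeta\|^2+\tfrac74\|f\|^2-\langle f,\zeta\rangle\le\tfrac52L^2\nu^2\|S\|^2 .$$
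Finally, $\|u\|^2\ge2\lambda^2F_\lambda(x)-2D$ and $\|\hat u\|^2\le2\lambda^2F_\nu(x)$ by Lemma 2(i). This proves (7). □

**Theorem 1.** *Under the hypotheses of this section, let $\beta\in(0,1)$ and $0<a\le b$. Suppose that one of the following holds:*

(A) $(1-2\beta)a\ge50Lb^2$;

(B) *$A$ is monotone and $\beta(1-2\beta)\ge10^5L^2b^2$.*

*Then:*

(i) *Every sequence (4) with $\lambda_k\in[a,b]$ converges weakly to a point of $VI(C,A)$.*

(ii) *Every sequence (2) satisfying (3) is bounded, and $\frac1N\sum_{k\le N}\|r_{\lambda_k}(x_k)\|^2\to0$. If $0\in VI(C,A)$, then $x_k\to0$ in norm.*

*Under* (B), *sequential weak continuity is not needed.*

**Proof.** *Step 1: a Lyapunov function.* Define
$$\Omega=16b^2F_{4b}\ \text{ under (A)},\qquad\Omega=16b^2\min_{a\le\nu\le4b}(1+100L^2\nu^2)F_\nu\ \text{ under (B)},$$
and let $\Phi(x)=\frac12\|x-x^*\|^2+\Omega(x)$. By Lemma 2(ii), the minimum is attained, and $\Omega$ and all $G_\nu$ with $\nu\in[a,4b]$ are comparable on $C$ up to constant factors. We claim that, for some $\varepsilon>0$,
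$$\Phi(T_{\lambda,\tau}x)\le\Phi(x)-\varepsilon\Omega(x)\qquad(x\in C,\ \lambda\in[a,b],\ |\tau-\beta|\le\varepsilon).\tag{12}$$
We apply Propositions 1 and 2 with $\tau$ in place of $\beta$.

Under (A) we have $Lb<1/50$. Then (7) gives
$$\Omega(x^+)-\Omega(x)\le-2\tau Q+12\tau\frac{Lb^2}a\|S\|^2 .$$
Since $(1-2\beta)/4\ge12.5Lb^2/a$, adding (5) and using (6) proves (12).

Under (B) we have $100L^2\nu^2\le0.002$ for $\nu\le4b$. Let $\nu$ attain the minimum in $\Omega(x)$. We use (7) with $\rho=0$.

**Case 1.** Suppose that $\nu\ge4\lambda$. Comparing $\nu$ with the competitor $\lambda$, we find
$$F_\lambda(x)-F_\nu(x)\ge\frac{100L^2(\nu^2-\lambda^2)}{1+100L^2\nu^2}F_\lambda(x)\ge90L^2\nu^2F_\lambda(x).$$
By (6), the middle term in (7) absorbs the last one. Using the same $\nu$ at $x^+$ gives $\Omega(x^+)\le\Omega(x)-2\tau Q$.

**Case 2.** Suppose that $\nu<4\lambda$. Then $16b^2F_{4\lambda}(x)\le\Omega(x)$ and $\lambda^2F_{4\lambda}(x)\le G_\lambda(x)$. Using the parameter $4\lambda$ at $x^+$, together with (6) and (7), we get
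$$\begin{aligned}\Omega(x^+)&\le16b^2(1+1600L^2\lambda^2)\Big(F_{4\lambda}(x)-\frac{\tau Q}{8\lambda^2}+10\tau L^2\|S\|^2\Big)\\&\le\Omega(x)-2\tau Q+3\cdot10^4L^2b^2G_\lambda(x).\end{aligned}$$

In both cases, (5) and (6) yield, for $\tau<1/2$,
$$\Phi(x^+)\le\Phi(x)-\Big(\frac{\tau(1-2\tau)}3-3\cdot10^4L^2b^2\Big)G_\lambda(x).$$
The coefficient is positive at $\tau=\beta$, so (12) holds.

*Step 2: proof of* (i). By (12), $\{x_k\}$ is bounded, $\Phi(x_k)$ converges and $\Omega(x_k)\to0$. Hence $r_a(x_k)\to0$, and $\|x_k-x^*\|$ converges for every solution $x^*$. By Opial's lemma, it suffices to show that every weak cluster point $\hat x$ is a solution. The argument is standard; see [3].

Pass to a subsequence with $x_k\rightharpoonup\hat x$. Since $r_a(x_k)\to0$, the projection inequality gives $\liminf\langle Ax_k,q-x_k\rangle\ge0$ for all $q\in C$. If $A$ is monotone, this implies $\langle Aq,q-\hat x\rangle\ge0$.

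In general we may assume $A\hat x\ne0$. For $t>0$ put $q_t=q+tA\hat x$. Weak continuity gives $\langle Ax_k,q_t-x_k\rangle\ge0$ for large $k$, and hence $\langle Aq_t,q_t-x_k\rangle\ge0$. Letting $k\to\infty$ and then $t\to0$, we again obtain $\langle Aq,q-\hat x\rangle\ge0$. Letting $q$ approach $\hat x$ along segments in $C$ shows that $\hat x\in VI(C,A)$.

*Step 3: proof of* (ii). The letters $K,K_1,K_2$ denote constants independent of $x$, $\gamma$ and $k$. Let $x\in C$ and $x'=(1-\gamma)x+\gamma x^*$. Apply Lemma 2(iii) with the parameter $\nu$ that defines $\Omega(x)$. In view of (1),
$$\Omega(x')\le\Omega(x)+K\gamma\sqrt{\Omega(x)}\,\|x-x^*\|+K\gamma^2\|x-x^*\|^2 .$$
By Young's inequality, $\Phi(x')\le(1-\gamma)\Phi(x)+K\gamma\Omega(x)$ for small $\gamma$. Also $\Omega(T_{\lambda,\tau}x)\le K\Omega(x)$, by (6) and (7) with $\nu=4b$. Thus (12) gives, for small $\gamma$,
$$\Phi\big((1-\gamma)T_{\lambda,\tau}x+\gamma x^*\big)\le(1-\gamma)\Phi(x)-\tfrac\varepsilon2\Omega(x).\tag{13}$$

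For arbitrary $x,x'\in C$, Lemma 2(iii) and $\|r_\nu(x)\|\le\nu\|Ax\|$ give
$$\Phi(x')\le\Phi(x)+K(1+\|x-x^*\|)\|x'-x\|+K\|x'-x\|^2 .$$
Hence $V=\sqrt{1+\Phi}-1$ is Lipschitz on $C$. Note also that $\sqrt{1+(1-\gamma)\Phi}-1\le(1-\gamma/2)V$.

The iterates of (2) may leave $C$, so we introduce the feasible sequence
$$\bar x_1=P_Cx_1,\qquad\bar x_{k+1}=(1-\beta_k-\gamma_k)\bar x_k+\beta_kz_k+\gamma_kx^* .$$
The errors $\epsilon_k=\|x_k-\bar x_k\|$ satisfy $\epsilon_{k+1}\le(1-\beta_k)\epsilon_k+\gamma_k\|x^*\|$, so $\epsilon_k\to0$. Put $\tau_k=\beta_k/(1-\gamma_k)$. Since $\Pi_{\lambda_k}$ is $2$-Lipschitz,
$$\|\bar x_{k+1}-(1-\gamma_k)T_{\lambda_k,\tau_k}\bar x_k-\gamma_kx^*\|\le4\epsilon_k+o(\gamma_k).\tag{14}$$
By (13) and (14), for large $k$,
$$V(\bar x_{k+1})\le(1-\gamma_k/2)V(\bar x_k)+K_1\epsilon_k+o(\gamma_k).$$
With $K_2=2K_1/\beta$, the numbers $h_k=V(\bar x_k)+K_2\epsilon_k$ eventually satisfy
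$$h_{k+1}\le(1-\gamma_k/2)h_k+\gamma_kK_2\|x^*\|+o(\gamma_k).$$
Lemma 1, applied to $(h_k-2K_2\|x^*\|)_+$, gives $\limsup h_k\le2K_2\|x^*\|$. So $\{x_k\}$ is bounded, and $x_k\to0$ if we can take $x^*=0$.

Finally, (13) and (14) now give $\frac\varepsilon2\Omega(\bar x_k)\le\Phi(\bar x_k)-\Phi(\bar x_{k+1})+o(1)$. Sum this inequality and use $\|r_{\lambda_k}(x_k)\|\le K\sqrt{\Omega(\bar x_k)}+3\epsilon_k$. □

**Remark 1.** The limit $P_{VI(C,A)}0$ asserted in [1] cannot be recovered in general. Take $C=\mathbb R\times\{1\}$ and the monotone mapping $A(s,t)=(t-1,-s)$, so that $VI(C,A)=C$. Let $\alpha_k=0$ and $\lambda_k=\lambda$, and write $x_k=(s_k,1-d_k)$. Then
$$d_{k+1}=(1-\beta_k-\gamma_k)d_k+\gamma_k,\qquad s_{k+1}+\lambda d_{k+1}=(1-\gamma_k)(s_k+\lambda d_k)+\gamma_k\lambda .$$
Hence $x_k\to(\lambda,1)$, whereas $P_{VI(C,A)}0=(0,1)$.

## 3. A Divergent Example

We now show that condition (A) is sharp up to its constant.

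**Theorem 2.** *Let $\beta\in(0,1)$ and $0<a\le b<1/L$ satisfy*
$$(1-2\beta)a\le10^{-7}Lb^2 .$$
*There are a separable Hilbert space $H$, a closed convex cone $C$, and a pseudo-monotone, $L$-Lipschitz, sequentially weakly continuous mapping $A:H\to H$ with $VI(C,A)=\{0\}$, such that the following hold.*

(i) *For some $x_1\in C$ and some $\lambda_k\in\{a,b\}$, the sequence (4) satisfies $\|x_k\|\to\infty$.*

(ii) *The same is true of (2), with these step sizes, $\alpha_k=0$, and some $\beta_k,\gamma_k$ satisfying (3).*

By scaling we take $L=1$. Until the proof of Theorem 2, we also assume $\beta<1/2$.

The orbit will empty the coordinates of the sequence $(1/j)$ one at a time and move their mass to the tail, with almost no loss of norm. During one such stage, the short steps lower the squared norm by $O((1-2\beta)a)$. A few long steps, taken just before the coordinate reaches zero, raise it by an amount of order $b^2$ through the term $D$.

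### 3.1. The mapping

Put
$$\kappa=10^{-4},\qquad M=10^{11}/b^2,\qquad\omega=10^{-3}e^{-M}.$$
An integer $i_0\ge10^4$ and a number $\eta>0$ with $800\eta e^{2M}\le\kappa$ will be fixed in Lemma 3. Let $H=\ell^2(\{i_0,i_0+1,\dots\})$, with basis $\mathbf e_j$ and coordinates $x(j)$. Let $C$ be its nonnegative cone. For $i\ge i_0$ define
$$d_i=\sum_{j\le i}2^{j-i}\mathbf e_j+\tfrac14\mathbf e_{i+1},\qquad p_i=\sum_{j\ge i+2}\frac{\mathbf e_j}j,\qquad s_i(x)=\langle d_i,x\rangle,\qquad t_i(x)=\langle p_i,x\rangle .$$
Then $\|d_i\|\le1.2$ and $\|p_i\|\le i^{-1/2}\le0.01$.

On $\mathbb R^2$ consider the sublinear function
$$g(s,t)=\max_{1/8\le\tau\le1}e^{M\tau}(s-\tau t)_+ .$$
It satisfies $s-t/8\le g\le e^M(|s|+|t|)$, and it vanishes exactly when $s\le\min\{t/8,t\}$. We define $\sigma:\mathbb R^2\to[\frac18,1]$ as follows.

- If $t>0$, it is the point of $[\frac18,1]$ nearest to $s/t-1/M$.
- If $t\le0$ and $s\ge t$, it equals $1$.
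- On the remaining sector, where $g=0$, it interpolates linearly in the angle between its boundary values $\frac18$ and $1$.

Wherever $g>0$, the maximum defining $g$ is attained at $\tau=\sigma(s,t)$. Set
$$\sigma_i=\sigma(s_i,t_i),\qquad g_i=\omega^ig(s_i,t_i),\qquad N_i=d_i-\sigma_ip_i .$$
Then $\|N_i\|\le5/4$. Wherever $g_i>0$, the vector $\omega^ie^{M\sigma_i}N_i$ is a subgradient of $g_i$.

Let $\theta(x)\ge0$ be the unique solution of $\sum_i(g_i(x)-\theta)_+^2=\theta^2$. It is the gauge of the convex set $\{x:\sum_i(g_i(x)-1)_+^2\le1\}$, so it is sublinear. Moreover,
$$\tfrac12\max_ig_i\le\theta\le\max_ig_i .\tag{15}$$
Call $i$ *active* at $x$ if $g_i(x)>\theta(x)$. Some index is active whenever $\theta(x)>0$. Put
$$\Gamma_i=\omega^{-i}\max_{j>i}g_j,\qquad m_i=\min_{j<i}\big(\min\{t_j/8,t_j\}-s_j\big),\qquad m_{i_0}=+\infty,$$
$$\phi_i=\kappa\Big(\min\big\{t_i,\ 100(s_i-t_i/7),\ 2t_i-224\Gamma_i,\ 100m_i\big\}\Big)_+ .$$
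Finally, define
$$B=\sum_i(g_i-\theta)_+\,\omega^ie^{M\sigma_i}N_i,\qquad A=\eta B+\sum_i\phi_iN_i=:\sum_i\mu_iN_i .\tag{16}$$

**Lemma 3.** *If $i_0$ is large and $\eta$ is small, then $A$ is positively homogeneous, pseudo-monotone and $1$-Lipschitz on $H$. It maps weakly convergent sequences to norm convergent ones, and $VI(C,A)=\{0\}$.*

**Proof.** Homogeneity is clear. Suppose that $\phi_i(x)>0$. Then $g_j(x)=0$ for $j<i$, and
$$g_i(x)>\omega^it_i(x)/56>2\max_{j>i}g_j(x).$$
By (15), $i$ is the only active index. Consequently, at most one $\phi_i$ is nonzero at each point, $Ax$ is a positive multiple of $Bx$, and $\mu_i>0$ exactly when $i$ is active.

*Pseudo-monotonicity.* The vector $Bx$ is a subgradient at $x$ of the convex function $x'\mapsto\frac12\sum_i(g_i(x')-\theta(x))_+^2$. Therefore
$$\langle Bx,x'-x\rangle\le\tfrac12\big(\theta(x')^2-\theta(x)^2\big)\qquad\text{whenever }\theta(x')\le\theta(x).\tag{17}$$
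If $\langle Ax,x'-x\rangle\ge0$, then (17) forces $\theta(x')\ge\theta(x)$. Applying (17) with the points exchanged gives $\langle Ax',x'-x\rangle\ge0$.

*Continuity.* Let $K_M$ denote constants that depend only on $M$. The function $\sigma$ is bounded, constant on open rays from the origin, and Lipschitz on the unit circle. Hence
$$|\xi|\,|\sigma(\xi)-\sigma(\xi')|\le K_M|\xi-\xi'|\qquad(\xi,\xi'\in\mathbb R^2).$$
Suppose that $\psi:H\to\mathbb R$ is $2$-Lipschitz and sequentially weakly continuous, with $|\psi|\le|s_i|+|t_i|$. By the last inequality, $\psi\sigma_i$, $\psi e^{M\sigma_i}$ and $\psi\sigma_ie^{M\sigma_i}$ are $K_M$-Lipschitz and sequentially weakly continuous.

Each $g_i$ is weakly continuous and $2e^M\omega^i$-Lipschitz. So $\max_ig_i$ and $\Gamma_i$ are $1$-Lipschitz and sequentially weakly continuous. By sublinearity and (15), the same holds for $\theta$. We may therefore take $\psi=(g_i-\theta)_+$. The $i$-th term of $B$ is then $K_M\omega^i$-Lipschitz, vanishes at $0$, and is sequentially continuous from the weak to the norm topology. Thus $B$ has this continuity too, and $\eta B$ is $\frac12$-Lipschitz for small $\eta$.

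We may also take $\psi=\phi_i$, which is $125\kappa$-Lipschitz. Then $\phi_iN_i$ has Lipschitz constant at most $150\kappa+K_Mi_0^{-1/2}$, which is below $\frac14$ for large $i_0$. At most one of these terms is nonzero at each point, so their sum is $\frac12$-Lipschitz. The sum converges uniformly on bounded sets, because $\phi_i(x)\le\kappa i^{-1/2}\|x\|$. Both continuity assertions follow.

*Solutions.* We have $A0=0$. If $x$ is a solution, then $\langle Ax,x\rangle\le0$, and (17) with $x'=0$ gives $\theta(x)=0$. Thus $0\le x(i)\le s_i(x)\le t_i(x)/8$ for every $i$. In particular, $J=\sup_ii^{1/2}x(i)$ is finite. But
$$t_i(x)\le J\sum_{j\ge i+2}j^{-3/2}\le2Ji^{-1/2},$$
so $J\le J/4$ and $x=0$. □

### 3.2. The orbit

Fix $i\ge i_0$. Let $R_i$ be the set of $x\in C$ satisfying the following conditions.

- **(R1)** $x(j)\le2^{j-i}/100$ for $j<i$, $\ x(i)\le0.35$, $\ 0.29\le x(i+1)\le1.1$, and $0.9\le x(i+2)\le1.01$. For some $c\in[1,1.001]$, $x(j)=ci/j$ for all $j\ge i+3$.
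- **(R2)** If $x(i+1)<0.6$, then $x(i)\le\kappa$.

**Lemma 4.** *On $R_i$ only the indices $i$ and $i+1$ can be active. With $\mu=\mu_i+\mu_{i+1}$, we have $\inf_{R_i}\mu>0$, and for $x\in R_i$:*

(i) $\mu(x)\le1.02\kappa$ *and* $\langle Ax,x\rangle\le1.01\mu(x)/M$;

(ii) $\mu_{i+1}(x)=0$ *if* $x(i+1)\ge0.6$;

(iii) $\mu(x)\ge0.99\kappa$ *if* $x(i+1)\ge0.7$.

**Proof.** On $R_i$ we have $t_i,t_{i+1}\in[0.99,1.01]$, and $t_j$ decreases with $j$. For $j<i$ we have $s_j\le0.01+0.35/4<0.1$. Hence $g_j=0$ for $j<i$, and $m_i\ge0.02$. For $j\ge i$ we have $s_j+t_j\le4$, so
$$g_j\le4e^M\omega^j=0.004\,\omega^{j-1}.$$

Since $s_{i+1}\ge0.29$, we get $g_{i+1}\ge0.16\,\omega^{i+1}$. By (15), no $j\ge i+2$ is active. If $x(i+1)\ge0.6$, then $s_i\ge0.15$ and $g_i\ge0.02\,\omega^i$, so $i+1$ is inactive too. This proves (ii).

If $x(i+1)\ge0.7$, then $s_i-t_i/7\ge0.03$. Since $\Gamma_i\le0.004$, we get $\phi_i=\kappa t_i$, which proves (iii).

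Next, $\mu\le1.01\kappa+8\eta e^{2M}\le1.02\kappa$. We always have $s_i\le0.64<t_i$. If $i+1$ is active, then (ii) and (R2) give $s_{i+1}\le0.87<t_{i+1}$. So every active $j$ satisfies $\sigma_j\ge s_j/t_j-1/M$, that is, $\langle N_j,x\rangle\le t_j/M$. This proves (i).

Finally, $R_i$ is compact, $A$ has no zero on it, and $\|Ax\|\le\frac54\mu(x)$. Hence $\inf_{R_i}\mu>0$. □

Let $\Sigma_i\subset R_i$ be the nonempty set of $x\in C$ with
$$x(j)\le2^{j-i}/100\ \ (j<i),\quad0.25\le x(i)\le0.35,\quad0.9\le x(i+1)\le1.1,\quad x(j)=i/j\ \ (j\ge i+2).$$

**Lemma 5.** *From any $\xi\in\Sigma_i$, finitely many steps of (4) with step sizes in $\{a,b\}$ lead to a positive multiple $\xi'$ of a point of $\Sigma_{i+1}$, with*
$$\|\xi'\|^2\ge(1+10^{-10}b^2/i)\,\|\xi\|^2 .$$
*All intermediate iterates have norm at least $\|\xi\|/2$.*

**Proof.** Put $h=\kappa b$. Call a step from $x$ *long* if $x(i)\in[h/4,3h/4]$, and then use $\lambda=b$. In all other steps use $\lambda=a$. Stop at the first iterate $\xi'$ with $\xi'(i+1)\le0.3$.

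*Step 1: all points $x$ and $y$ of this stage lie in $R_i$.* For a step with $x,y\in R_i$, put
$$\iota_j=\beta\lambda(\mu_j(x)+\mu_j(y)),\qquad\iota=\iota_i+\iota_{i+1}\le2.04\beta\lambda\kappa .$$
The projection does not affect the coordinates $j>i$. By (16), the tail keeps the form required in (R1), and
$$\begin{aligned}&x^+(j)=(1-\beta)x(j)+\big(\beta x(j)-2^{j-i}(\iota_i+\tfrac12\iota_{i+1})\big)_+\qquad(j\le i),\\&x^+(i+1)=x(i+1)-\tfrac14\iota_i-\iota_{i+1},\\&-\tfrac14\iota_{i+1}\le x^+(i+2)-x(i+2)\le\iota/i,\qquad0\le c^+-c\le\iota/i .\end{aligned}\tag{18}$$
The passage from $x\in R_i$ to $y$ obeys the same relations with $\beta=1$ and $\lambda\mu_j(x)$ in place of $\iota_j$.

Assume inductively that all earlier points lie in $R_i$. Each step lowers $x(i+1)$ by less than $0.001$. By Lemma 4(ii), $\iota_{i+1}>0$ only in steps that start with $x(i+1)<0.601$. The stopping rule and (18) therefore bound the sums over the completed steps:
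$$\sum\iota\le3.3,\qquad\sum\iota_{i+1}\le0.31 .\tag{19}$$
So the next point has coordinate $i+1$ in $[0.299,1.1]$, coordinate $i+2$ in $[0.92,1.001]$, and $c\in[1,1.001]$. The coordinates $j\le i$ never increase. Hence (R1) persists.

For (R2), consider the steps that start with $x(i)\ge h/4$ and $x(i+1)\ge0.61$. In these steps $\iota=\iota_i$ and
$$x(i)-x^+(i)=\min\{\beta x(i),\iota\}.$$
This equals $\iota$ if $x(i)\ge3\kappa$, and it is at least $\iota/9$ otherwise. So the sum of $\iota$ over these steps is at most $0.35+27\kappa<0.36$. It follows that $x(i+1)\ge0.81$ up to and including the first iterate with $x(i)<h/4$. Thus (R2) persists as well.

*Step 2: the endpoint.* Since $\inf_{R_i}\mu>0$, the stage ends after finitely many steps. The inequalities
$$x(j)\le2^{j-i}x(i)\qquad(j\le i)\tag{20}$$
hold at $\xi$ and are preserved by (18). Hence $\xi'(j)\le2^{j-i}\kappa$ for $j\le i$. Let $c$ be the tail parameter of $\xi'$, and put $\ell=ci/(i+1)\in[0.999,1.001]$. The bounds of Step 1 show that $\xi'/\ell\in\Sigma_{i+1}$.

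*Step 3: the change of norm.* We sum (5) over the stage, with $x^*=0$. Since $C$ is a cone, $\langle n_1,y\rangle=\langle n_2,z\rangle=0$. Lemma 4(i) and (19) give
$$\sum\beta W\le4/M .\tag{21}$$

In a step that is not long, $\|S\|\le\lambda(\|Ax\|+\|Ay\|)\le\frac54\iota/\beta$, so $\beta\|S\|^2\le3.2a\kappa\iota$. Since $Q\ge0$, these steps satisfy
$$\sum\beta\Big(Q-\frac{1-2\beta}4\|S\|^2\Big)\ge-3\kappa(1-2\beta)a .\tag{22}$$

In a long step, $x(i+1)$ and $y(i+1)$ are at least $0.8$. By Lemma 4, only $i$ is active at $x$ and $y$, and $b\mu(x),b\mu(y)\in[0.99h,1.02h]$. By (20), $y(j)=z(j)=0$ for all $j\le i$. Consequently,
$$D\ge\sum_{j\le i}\big(2^{j-i}b\mu(x)-x(j)\big)x(j)\ge(0.99h-x(i))\,x(i)\ge0.18h^2,$$
$$\langle u,v\rangle\le(1.02h)^2\big(\tfrac1{16}+\|p_i\|^2\big)\le0.07h^2 .$$
Every long step therefore has
$$Q-\frac{1-2\beta}4\|S\|^2\ge D-\langle u,v\rangle\ge0.11h^2 .\tag{23}$$

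In every step $x^+(i)\ge(1-\beta)x(i)\ge x(i)/2$. So the first iterate with $x(i)\le3h/4$ has $x(i)\ge3h/8$. From then on, all steps are long until $x(i)<h/4$, and each lowers $x(i)$ by at most $\frac34\beta h$. Hence there are at least $1/(6\beta)$ long steps. Combining (21)–(23) with the hypothesis of Theorem 2, we obtain
$$\tfrac12\|\xi'\|^2-\tfrac12\|\xi\|^2\ge0.018\kappa^2b^2-3\kappa(1-2\beta)a-\frac4M\ge10^{-10}b^2 .$$
The lemma follows, because $i/2\le\|x\|^2\le2i$ on $R_i$. □

**Proof of Theorem 2.** (i) Suppose that $\beta<1/2$. Start in $\Sigma_{i_0}$ and apply Lemma 5 for $i=i_0,i_0+1,\dots$. This is possible because $T_{\lambda,\beta}$ is positively homogeneous. Since $\prod_i(1+10^{-10}b^2/i)=\infty$, we get $\|x_k\|\to\infty$.

If $\beta\ge1/2$, we use the rotation considered in [5]. Take $H=C=\mathbb C$, regarded as a real plane, with $Ax=\mathrm ix$, $\lambda_k=b$ and $x_1\ne0$. Each step multiplies $\|x_k\|^2$ by $1+\beta b^2(4\beta+\beta b^2-2)>1$.

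(ii) Let $\{\xi_k\}$ be the orbit from (i). Choose integers $1=k_1<k_2<\cdots$ with $k_{r+1}-k_r\ge r+1$, such that $\|\xi_k\|\ge8^r$ whenever $r\ge2$ and $k\ge k_r$. For $k_r\le k<k_{r+1}$ put
$$\gamma_k=\frac1{k_{r+1}-k_r},\qquad\beta_k=\beta(1-\gamma_k),\qquad\alpha_k=0 .$$
Then (3) holds, and (2) becomes $x_{k+1}=(1-\gamma_k)T_{\lambda_k,\beta}x_k$. With $x_0=x_1=\xi_1$, homogeneity gives $x_k=\xi_k\prod_{j<k}(1-\gamma_j)$. Each block contributes a factor of at least $1/4$ to this product. Hence $\|x_k\|\ge2^r$ for $k_r\le k<k_{r+1}$ and $r\ge2$. □

**Remark 2.** The constraint is essential. If $C=H$, then $D=0$, $\|\Delta\|\le\lambda L\|u\|$ and $\|S\|\ge\|u\|$. By (5), the distance from the iterates of (4) to each solution is then nonincreasing as soon as $L^2b^2\le1-2\beta$, whatever $a$ is. This is the situation studied in [6].

## 4. Conclusions

On the problem class of [1], boundedness of the printed Mann-type algorithm is governed by the ratio $(1-2\beta)a/(Lb^2)$. It is guaranteed when this ratio is at least $50$, and it can fail when the ratio is at most $10^{-7}$. For monotone mappings, a condition on $\beta$ and $b$ alone is enough. The constants have not been optimized. For $\beta<1/2$ the example is infinite-dimensional, and its step and anchor sequences are chosen together with the problem. We do not know whether a lower bound on the steps is needed in a fixed finite dimension, or for a prescribed anchor such as $\gamma_k=1/(k+1)$.
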